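# Tighter Scalability Limits for Finite Abstractions, and Abstractions that Approach Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite abstraction over-approximates the trajectories of a dynamical system by the paths of a finite graph. Delimpaltadakis and Gleizer bounded from below the average distortion of an abstraction of given size over a horizon $l$. We show that their bound stays below a quantity that depends on neither the dynamics nor $l$, and we improve it in three ways. First, under their hypotheses, we prove a finite-rate bound that is strictly larger whenever theirs is nonzero, and that can grow exponentially with $l$. Second, for piecewise $C^1$ systems with almost everywhere invertible Jacobian and an initial density, we determine the optimal distortion of asymptotically large abstractions within a factor $8l^3$, in every dimension. The formula involves a Gramian weighted by the densities of the visited states. Its lower bound is exact for the doubling map, and separates abstractions from trajectory covers for the baker's map. Third, for aperiodic measure-preserving systems at a fixed positive rate per time step, we prove that optimal abstractions and optimal covers have the same limiting distortion as $l\to\infty$.

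## I. Introduction

Abstraction-based verification replaces a continuous system by a finite one, whose states are the cells of a partition [1]. Finer partitions give more accurate answers at a higher computational cost. It is therefore natural to ask how accurate an abstraction with $e^R$ states can be.

Delimpaltadakis and Gleizer [2] formulated this as a rate-distortion problem. Their main result, [2, Thm. V.2], bounds the optimal distortion from below through the entropy of the trajectory and a global volume-growth constant of the trajectory set. They give no general upper bound, and leave the construction of minimal abstractions open. Their argument treats an abstraction as an arbitrary cover of the trajectory set, so it also leaves open whether the graph structure has a cost of its own.

### Contributions

The global constant in [2] cancels the growth of the entropy. If the state space lies in a ball of radius $r_{\mathcal X}$ in $\mathbb R^n$, that bound never exceeds $2r_{\mathcal X}^2e^{-2R/n}$, however chaotic the system is (Prop. IV.2). We prove three results that go past it.

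1. **Every rate and horizon** (Thm. IV.1). When the trajectory has a density with respect to Hausdorff measure, we obtain a bound that needs volume growth only up to a freely chosen scale. At infinite scale, it already improves both the constant and the entropy in [2].
2. **High resolution** (Thm. IV.4). For piecewise $C^1$ dynamics with a.e. invertible Jacobian and an initial density, we prove explicit lower and upper bounds as $R\to\infty$. Their ratio is at most $8l^2\min\{n,l\}$. For expanding maps whose state densities stay below a fixed multiple of the initial one, the ratio can be bounded independently of $l$.
3. **Long horizons** (Thm. IV.6). For an aperiodic invariant initial distribution and $R=\rho l$, abstractions attain the optimal distortion of covers as $l\to\infty$. In the ergodic case, the threshold rate for vanishing distortion is the Kolmogorov–Sinai entropy.

### Related work

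The closest work is [2], which builds on the Shannon lower bound of [3]. We use its framework and its Chebyshev-center inequality. Grids for abstractions are optimized in [4], [5], within prescribed families of partitions.

Several of our tools are classical. The Rényi order $n/(n+2)$ comes from Zador's quantization theory [6]. Determinant formulas for locally quadratic distortions appear in [7]. Lemma VII.3 adapts the Brunn–Minkowski proof of the isodiametric inequality. The new issue at high resolution is that one partition must serve all time steps, while errors propagate along abstract paths.

Storing future symbols in the abstract state is the idea of $l$-complete abstractions [8], whose size is known to grow exponentially for chaotic systems [9]. Our lower bounds apply to all partitions. The conversion of block codes into stationary codes by Rokhlin towers is due to Gray, Neuhoff and Ornstein [10]. We combine it with such memory in order to control every abstract path. The entropy threshold for covers is a variant of Katok's formula in mean metrics (see [11]), and we claim novelty only for its transfer to abstractions.

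## II. Preliminaries

### A. Trajectories, entropies and volume growth

Norms are Euclidean and logarithms are natural. We write $\operatorname{vol}$ for Lebesgue measure, $\bar B(z,\delta)$ for a closed ball, and $v_n$ for the volume of the unit ball of $\mathbb R^n$. All partitions are finite and Borel.

**Assumption 1** (standing). The set $\mathcal X\subset\mathbb R^n$ is compact, $f:\mathcal X\to\mathcal X$ is Borel, and the initial state $\xi_0$ has a Borel distribution $\mu$ on $\mathcal X$.

Let $b_l(x)=(x,f(x),\dots,f^{l-1}(x))$ and $\xi=(\xi_0,\dots,\xi_{l-1})=b_l(\xi_0)$. We abbreviate $x_t=f^t(x)$. Let $\nu$ be $n$-dimensional Hausdorff measure restricted to $\mathcal B_l=b_l(\mathcal X)$. If $\xi$ has a density $q$ with respect to $\nu$, its Shannon and Rényi entropies are
$$h=h_1=-\mathbb E\log q(\xi),\qquad h_a=\frac1{1-a}\log\int q^a\,d\nu .$$
When $\nu$ is finite, Jensen's inequality shows that $h_a$ is nonincreasing in $a$ and at most $\log\nu(\mathcal B_l)$. We put $h_*=h_{n/(n+2)}$.

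For $r\in(0,\infty]$, the volume-growth constant up to scale $r$ is
$$c(r)=\sup\{\delta^{-n}\nu(\bar B(z,\delta)):\ z\in\mathbb R^{nl},\ \delta\in(0,\infty),\ \delta\le r\}.$$
The constant used in [2] is $c(\infty)$. If some $c(r)$ is finite, then $\nu$ is finite.

### B. Two classical results

**Theorem II.1** (Brunn–Minkowski, see [12]). For nonempty compact $S,T\subset\mathbb R^n$, we have $\operatorname{vol}(S+T)^{1/n}\ge\operatorname{vol}(S)^{1/n}+\operatorname{vol}(T)^{1/n}$.

An $f$-invariant measure is *aperiodic* if it gives measure zero to the periodic points.

**Theorem II.2** (Rokhlin's lemma for endomorphisms [13], [14, Thm. 1.2]). Let $\mu$ be invariant and aperiodic. For all $H\in\mathbb N$ and $\eta>0$, there is a Borel set $B$ such that $B,f^{-1}B,\dots,f^{-(H-1)}B$ are disjoint and have total measure at least $1-\eta$.

We also use Fano's inequality and the Shannon–McMillan–Breiman theorem [15].

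## III. Abstractions and their distortion

### A. The size-accuracy tradeoff

**Definition III.1** (Abstraction). An abstraction is a partition $\mathcal Y$ of $\mathcal X$ with a relation $\to$ such that $Y\to Y'$ whenever $f(Y)\cap Y'\ne\emptyset$. It is *tight* if it has no other transitions.

Let $Y(x)$ be the cell containing $x$. Let $\Omega(x)$ be the union of the products $\omega_0\times\dots\times\omega_{l-1}$ over all paths $Y(x)=\omega_0\to\dots\to\omega_{l-1}$. As in [2], set
$$d(x)=\frac1l\sup_{y\in\Omega(x)}\|b_l(x)-y\|^2,\qquad D_{abs}(R,l)=\inf\mathbb E\,d(\xi_0),$$
where the infimum is over abstractions with $|\mathcal Y|\le e^R$.

Replacing $\Omega(x)$ by its subset $b_l(Y(x))$ defines the *cover distortion* of a partition. Its infimum $D_{cov}(R,l)$ is the optimal distortion of trajectory covers, and $D_{cov}\le D_{abs}$.

### B. The known lower bound

Put $g_n=\frac n{2e}\Gamma(1+n/2)^{-2/n}$.

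**Theorem III.2** ([2, Thm. V.2]). Let $\mathcal X$ be connected and $n$-dimensional, let $\mathcal B_l$ be a finite union of bounded $n$-dimensional $C^1$ manifolds, and let $\xi_0$ and $\xi$ have densities. For $R>0$,
$$D_{abs}(R,l)\ge\frac{c(\infty)^{-2/n}}{l}\Big(g_ne^{\frac2n(h-R)}+\sup_{s\in(1,\infty]}e^{\frac2n(h_s-\frac s{s-1}R)}\Big).\tag{1}$$

The right-hand side is zero if $c(\infty)=\infty$.

## IV. Fundamental limits and their achievability

All proofs are in Section VII.

### A. A stronger limit at every rate

Define
$$k_n=\Big(\int_0^1\frac{nu^{n-1}}{(1+u^2)^{n/2}}\,du\Big)^{-2/n}.$$

**Theorem IV.1** (Scale-dependent lower bound). Let $\xi$ have a density $q$ with respect to $\nu$. Let $r\in(0,\infty]$ and $c(r)\le c<\infty$. For all $R\ge0$ and $\tau>0$,
$$lD_{abs}(R,l)\ge\mathbb E\min\Big\{r^2,\ \frac{n+2}n\,\tau\,q(\xi)^{-\frac2{n+2}}\Big\}-\frac{2\tau}n\Big(\frac\tau{k_n}\Big)^{n/2}c\,e^R.\tag{2}$$
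In particular, if $r=\infty$,
$$D_{abs}(R,l)\ge\frac{k_n}l\Big(\frac{e^{h_*-R}}c\Big)^{2/n}.\tag{3}$$
If $q(\xi)$ is a.s. constant, then (3) also holds for finite $r$, provided its right-hand side is at most $nr^2/((n+2)l)$.

**Proposition IV.2** (Comparison with Thm. III.2). Let $\xi$ have a density with respect to $\nu$, and let $c=c(\infty)<\infty$. For all $n$, $l$ and $R\ge0$, the right-hand side of (1) is

1. strictly smaller than that of (3);
2. at most $2r_{\mathcal X}^2e^{-2R/n}$, if $\mathcal X$ lies in a ball of radius $r_{\mathcal X}$.

The ceiling in item 2 arises because $c(\infty)$ accounts for balls that contain all of $\mathcal B_l$. At a finite scale, the constant need not grow with the horizon.

**Proposition IV.3** (Computing $c(r)$). Suppose that $f$ is affine on each cell of a partition, and that its graphs over distinct cells are more than $2r$ apart. Then $c(r)\le v_n$ for every $l$.

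### B. The tradeoff at high resolution

**Assumption 2.** The measure $\mu$ has a Lebesgue density $p_0$. There is a partition $\{P_i\}$ of $\mathcal X$ into *pieces* whose boundaries in $\mathbb R^n$ have volume zero. On $P_i$, the map $f$ agrees with a $C^1$ map $f_i:\mathbb R^n\to\mathbb R^n$, and $\det Df_i\ne0$ a.e. on $P_i$.

Both systems studied in [2, Sec. VI] satisfy these conditions on $f$. Under Assumption 2, $f$ is a local diffeomorphism on an open set of full volume in $\mathcal X$. Hence preimages of null sets are null, and each $\xi_s$ has a density $p_s$. Define, almost everywhere,
$$G_m(x)=\sum_{t=0}^{m-1}Df^t(x)^{\mathrm T}Df^t(x),\qquad W(x)=\sum_{s=0}^{l-1}p_s(x)\,G_{l-s}(x).$$
We call $W$ the *occupation Gramian*. Its $s$-th term weighs the chance of being at $x$ at time $s$ by the effect of an error made there on the rest of the horizon.

We also need weighted versions. For probability vectors $\alpha,\theta$ on $\{0,\dots,l-1\}$ with all $\theta_s>0$, put $\beta_s=\sum_{t>s}\alpha_t$ and
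$$W_\alpha=\sum_sp_s(\alpha_sG_{l-s}+\beta_sI),\qquad W^\theta=\sum_s\frac{p_s}{\theta_s}G_{l-s}.$$
For a positive semidefinite matrix field $M$, let
$$\mathcal Z(M)=\Big(\int_{\mathcal X}\det M(x)^{\frac1{n+2}}dx\Big)^{\frac{n+2}n}.$$
This functional is monotone and homogeneous of degree one. Finally, let $\underline C_l$ and $\overline C_l$ be the lower and upper limits of $e^{2R/n}D_{abs}(R,l)$ as $R\to\infty$, and set
$$\kappa_n=v_n^{-2/n}\Big(1+\frac{2n}{n+1}+\frac n{n+2}\Big).$$

**Theorem IV.4** (Two-sided high-resolution bound). Under Assumption 2, for all $l$, $\alpha$ and $\theta$,
$$\kappa_n\mathcal Z(W_\alpha)\le l\,\underline C_l\le l\,\overline C_l\le n\min\{n,l\}\,\mathcal Z(W^\theta).\tag{4}$$
In particular,
$$\frac{\kappa_n}{l^2}\mathcal Z(W)\le\underline C_l\le\overline C_l\le n\min\{n,l\}\,\mathcal Z(W),\tag{5}$$
and the ratio of the outer terms of (5) is at most $8l^2\min\{n,l\}$.

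Thus, as $D\to0$, the least rate achieving distortion $D$ is located in an explicit interval of length at most $\frac n2\log(8l^3)+o(1)$.

**Remark 1** (Relation to trajectory entropy). The area formula gives $q(b_l(x))=p_0(x)/\sqrt{\det G_l(x)}$, so $\mathcal Z(p_0G_l)=e^{2h_*/n}$. Taking $\alpha_0=1$ yields $l\,\underline C_l\ge\kappa_ne^{2h_*/n}$. This justifies asymptotically the approximation $c\approx v_n$ proposed in [2, Remark 6], with a larger constant and with $h_*$ in place of $h$. Other choices of $\alpha$ use the graph structure, and give bounds that can fail for covers.

**Corollary IV.5** (Expanding maps). Let Assumption 2 hold. Suppose that $\|Df(x)u\|\ge\gamma\|u\|$ for a.e. $x$ and all $u$, with $\gamma>1$, and that $p_s\le Kp_0$ for all $s$. Then, for every $l$,
$$\kappa_ne^{2h_*/n}\le l\,\underline C_l\le l\,\overline C_l\le\frac{n^2K}{(1-1/\gamma)^2}\,e^{2h_*/n}.$$

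### C. The tradeoff at long horizons

We now fix the rate per time step. No smoothness or density is needed. Let
$$D_\infty(\rho)=\inf_{m\ge1}D_{cov}(\rho m,m),$$
so that $D_{abs}(\rho l,l)\ge D_\infty(\rho)$ for every $l$. For invariant $\mu$, let $h_{KS}$ be the Kolmogorov–Sinai entropy. This is the supremum, over partitions $\mathcal V$, of the entropy rate of the sequence of $\mathcal V$-cells visited by the system.

**Theorem IV.6** (Coding theorem for abstractions). Let $\mu$ be invariant and aperiodic. For every $\rho>0$,
$$\lim_{l\to\infty}D_{abs}(\rho l,l)=\lim_{l\to\infty}D_{cov}(\rho l,l)=D_\infty(\rho).$$
The limit is positive if $\rho<h_{KS}$. It is zero if $\mu$ is ergodic and $\rho>h_{KS}$.

Hence, if $h_{KS}>0$, every sufficiently small fixed distortion requires a size exponential in $l$. By Prop. IV.2, the size required by (1) at a fixed distortion stays bounded in $l$.

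## V. Examples

In this section $\mu$ is uniform and invariant, so $p_s=1$. We put $\Lambda^2=(4^l-1)/3$.

### A. The doubling map

Let $f(x)=2x$ on $[0,\frac12)$ and $f(x)=2x-1$ on $[\frac12,1]$. Then $G_l=\Lambda^2$ and $q=1/\Lambda$. By Prop. IV.2, the bound (1) is at most $\frac12e^{-2R}$.

The two branches of the graph lie on lines at distance $1/\sqrt5$, so $c(1/5)\le2$. Since $1.28<k_1<1.29$, Thm. IV.1 gives
$$D_{abs}(R,l)\ge\frac{4^l-1}{10\,l}e^{-2R}\qquad\text{whenever }e^R\ge3\cdot2^l .$$

Next, $\kappa_1=7/12$, so Remark 1 gives $l\,\underline C_l\ge7\Lambda^2/12$. The uniform grids of [2, Sec. VI-A], whose size $N$ is a multiple of $2^{l-1}$, attain this value. Indeed, for $t<l$ the map $f^t$ is affine on each cell, and paths of the tight abstraction satisfy $\omega_t\subseteq f^t(\omega_0)$. Thus $l\,d(x)\le\Lambda^2\sup_{y\in Y(x)}|x-y|^2$, which has mean $7\Lambda^2/(12N^2)$. Therefore
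$$\underline C_l=\overline C_l=\frac{7(4^l-1)}{36\,l}.$$
This is the value computed in [2] by an argument specific to this map. The general lower bound in (4) recovers it exactly, so $\kappa_1$ cannot be increased.

### B. A map with unequal slopes

For $0<a<1$, let $f(x)=x/a$ on $[0,a)$ and $f(x)=(x-a)/(1-a)$ on $[a,1]$. Up to factors depending only on $a$, $G_l$ equals $|(f^{l-1})'|^2$. Successive branches are independent, so Cor. IV.5 shows that $l\,\underline C_l$ and $l\,\overline C_l$ are both of order
$$\big(a^{1/3}+(1-a)^{1/3}\big)^{3l}.$$
In contrast, $e^{2h}$ is of order $e^{2lH_2(a)}$, where $H_2$ is the binary entropy. For $a=0.1$, the two growth factors per step are about $2.92$ and $1.92$. So (1) remains exponentially loose even after $c(\infty)$ is replaced by $v_1$.

### C. The baker's map

On $[0,1]^2$, let $f(x,y)=(2x,y/2)$ if $x<\frac12$, and $f(x,y)=(2x-1,(y+1)/2)$ otherwise. Take $l\ge2$ and $\alpha_0=\alpha_{l-1}=\frac12$. Then
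$$W_\alpha=\tfrac12(G_l+lI)\succeq\tfrac12\operatorname{diag}(\Lambda^2,l),\qquad\kappa_2=\frac{17}{6\pi}>0.9 .$$

For upper bounds, use an $N_1\times N_2$ grid with $N_1$ a multiple of $2^{l-1}$. The horizontal coordinate behaves as in Section V-A. Along an abstract path, the largest vertical error satisfies $e_0\le1/N_2$ and $e_{t+1}\le e_t/2+1/N_2$. Hence $l\,d\le\Lambda^2/N_1^2+4l/N_2^2$. For the cover distortion, the last term is replaced by $4/(3N_2^2)$. Balancing the two terms gives
$$0.45\,\frac\Lambda{\sqrt l}\le\underline C_l\le\overline C_l\le4\,\frac\Lambda{\sqrt l},\qquad\limsup_{R\to\infty}e^RD_{cov}(R,l)\le\frac4{\sqrt3}\,\frac\Lambda l .$$
At small distortion, abstractions thus need at least of order $\sqrt l$ times as many states as covers. No lower bound valid for all covers can be tight here up to a factor independent of $l$.

## VI. Conclusion and Future Research

We have strengthened the lower bound of [2] at every rate. Under the stated assumptions, we have also constructed abstractions that are optimal at long horizons, and optimal within a factor $8l^3$ at high resolution.

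We have not determined the high-resolution constant in general, nor proved that $\underline C_l=\overline C_l$. A closed form will need more than $\mathcal Z(W)$: the ratio $\overline C_l/\mathcal Z(W)$ is of order $l^{-2}$ for the identity on $[0,1]$, and of order $l^{-1}$ for the doubling map. Also, $D_\infty$ is an infimum over block lengths, and evaluating it below the entropy threshold remains open.

## VII. Technical Results and Proofs

**Lemma VII.1** (A Kraft-type inequality). Given a partition $\mathcal Y$, define $F$ on $\mathcal B_l$ by $F(b_l(x))=\sup_{y\in Y(x)}\|b_l(x)-b_l(y)\|^2$. Then
$$\int_{\{F\le r^2\}}F^{-n/2}\,d\nu\le k_n^{-n/2}\,c(r)\,|\mathcal Y|.$$

*Proof.* Fix a cell $Y$, and let $\bar B(z,r_c)$ be the smallest ball containing $T=b_l(Y)$. If $r_c=0$, then $\nu(T)=0$, so assume $r_c>0$.

Put $F_T(\zeta)=\sup_{y\in T}\|\zeta-y\|^2$. The function $F_T(\zeta)-\|\zeta-z\|^2$ is a supremum of affine functions, hence convex. So, for $0<t<1$,
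$$r_c^2\le F_T(z+t(\zeta-z))\le(1-t)r_c^2+tF_T(\zeta)-t(1-t)\|\zeta-z\|^2 .$$
Subtracting $r_c^2$, dividing by $t$ and letting $t\to0$ gives $F_T(\zeta)\ge r_c^2+\|\zeta-z\|^2$. This is the inequality behind [2, Prop. V.1].

Consequently, $T$ contributes to the integral only if $r_c\le r$. In that case its contribution is at most
$$\int_{\bar B(z,r_c)}\frac{d\nu(\zeta)}{(r_c^2+\|\zeta-z\|^2)^{n/2}}\le c(r)\int_0^{r_c}\frac{nu^{n-1}\,du}{(r_c^2+u^2)^{n/2}}=c(r)\,k_n^{-n/2}.$$
The inequality follows from the layer-cake formula, because the superlevel sets of the integrand are balls of radius at most $r$. Now sum over the cells. ∎

**Proof of Thm. IV.1.** Take an abstraction with $|\mathcal Y|\le e^R$, and $F$ as in Lemma VII.1. Then $l\,\mathbb E\,d(\xi_0)\ge\int qF\,d\nu$. Where $F>r^2$, we have $qF\ge qr^2$. Elsewhere, the weighted AM–GM inequality gives
$$qF+\tfrac2n\tau^{1+n/2}F^{-n/2}\ge\tfrac{n+2}n\,\tau\,q^{n/(n+2)}.$$
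Integrating and applying Lemma VII.1 proves (2).

Let $J=\mathbb E\,q(\xi)^{-2/(n+2)}=e^{2h_*/(n+2)}$, which is positive and finite. Choose $\tau=k_n(J/(ce^R))^{2/n}$. If the minimum in (2) is a.s. attained by its second entry, the right-hand side of (2) equals
$$\tau J=k_n(e^{h_*-R}/c)^{2/n}.$$
This is the case when $r=\infty$. When $q(\xi)$ is constant, it is the case if $\frac{n+2}n\tau J\le r^2$, which is the stated condition. ∎

**Lemma VII.2.** For every $n\ge1$, we have $g_n<1$, $k_n>1+g_n$ and $n/\kappa_n<8$.

*Proof.* Put $m=n/2$ and $b=\frac12\log(2\pi m)>0$. Stirling's bound $\Gamma(1+m)\ge\sqrt{2\pi m}\,(m/e)^m$ gives $g_n\le e^{-b/m}<1$. Hence $nv_n^{2/n}=2\pi e\,g_n<2\pi e$, and $n/\kappa_n<\frac37\cdot2\pi e<8$.

The substitution $t=u^2/(1+u^2)$ gives
$$k_n^{-m}=m\int_0^{1/2}\frac{t^{m-1}}{1-t}\,dt=2^{-m}\sum_{j\ge0}\frac m{m+j}2^{-j}<2^{1-m}.$$
So $k_n>2^{1-1/m}\ge2-(2\log2)/m$. For $m\ge5$, we have $b>1.72$ and $b/(2m)<0.18$, whence
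$$1+g_n\le2-\frac bm\Big(1-\frac b{2m}\Big)<2-\frac{1.41}m<k_n .$$
For $n\le9$, the series gives the following values.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $k_n$, rounded down | 1.28 | 1.44 | 1.54 | 1.60 | 1.65 | 1.69 | 1.72 | 1.75 | 1.77 |
| $1+g_n$, rounded up | 1.24 | 1.37 | 1.46 | 1.53 | 1.57 | 1.61 | 1.64 | 1.67 | 1.69 |

∎

**Proof of Prop. IV.2.** For $s>1$, we have $h_s\le h\le h_*$ and $\frac s{s-1}R\ge R$. So the right-hand side of (1) is at most
$$\frac{1+g_n}l\Big(\frac{e^{h_*-R}}c\Big)^{2/n}.$$
Item 1 follows from $1+g_n<k_n$. For item 2, the set $\mathcal B_l$ lies in a ball of radius $\sqrt l\,r_{\mathcal X}$. Hence $e^{h_*}\le\nu(\mathcal B_l)\le c\,(\sqrt l\,r_{\mathcal X})^n$, and it remains to use $g_n<1$. ∎

**Proof of Prop. IV.3.** Consider two trajectories in a ball of radius $\delta\le r$. For each $t\le l-2$, their pairs $(x_t,x_{t+1})$ are within $2r$ of each other, so they use the same affine branch at time $t$. Thus the part of $\mathcal B_l$ in the ball lies in a single $n$-dimensional affine subspace. Its measure is at most $v_n\delta^n$. ∎

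The lower bound of Thm. IV.4 rests on two lemmas.

**Lemma VII.3** (Average farthest-point distance). For a bounded Borel set $S\subset\mathbb R^n$ and a matrix $M\succ0$,
$$\int_S\sup_{y\in S}(x-y)^{\mathrm T}M(x-y)\,dx\ge\kappa_n\big(\det M^{\frac1{n+2}}\operatorname{vol}S\big)^{1+2/n}.$$

*Proof.* The substitution $x\mapsto M^{1/2}x$ reduces the claim to $M=I$. We may assume $V=\operatorname{vol}S>0$. For $x\in S$, let $\phi(x)=\sup_{y\in S}\|x-y\|$ and $S_x=\{x'\in S:\phi(x')\le\phi(x)\}$. The difference set $\overline{S_x}-\overline S$ lies in $\bar B(0,\phi(x))$. By Thm. II.1,
$$v_n^{1/n}\phi(x)\ge\operatorname{vol}(S_x)^{1/n}+V^{1/n}.$$
For $x$ uniform on $S$, the ratio $\operatorname{vol}(S_x)/V$ is the distribution function of $\phi$ evaluated at $\phi(x)$. It therefore stochastically dominates a uniform variable on $[0,1]$. So the mean of $\phi^2$ is at least
$$(V/v_n)^{2/n}\int_0^1(1+u^{1/n})^2du=\kappa_nV^{2/n}.\qquad∎$$

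**Lemma VII.4** (Paths with one jump). Under Assumption 2, define
$$\Delta(x,y)=\sum_sp_s(x)\big(\alpha_s\|b_{l-s}(x)-b_{l-s}(y)\|^2+\beta_s\|x-y\|^2\big).$$
Every abstraction satisfies $l\,\mathbb E\,d(\xi_0)\ge\int_{\mathcal X}\Phi\,dx$, where $\Phi(x)=\sup_{y\in Y(x)}\Delta(x,y)$.

*Proof.* Fix $x$ and $s$. Choose any $y_t\in Y(x_t)$ for $t\le s$, and put $y_t=f^{t-s}(y_s)$ for $t>s$. The cells $Y(y_t)$ form a path from $Y(x)$: the orbit of $x$ witnesses the transitions up to time $s$, and the orbit of $y_s$ witnesses the later ones. Thus $(y_0,\dots,y_{l-1})\in\Omega(x)$, and
$$l\,d(x)\ge\sum_{t<s}\sup_{y\in Y(x_t)}\|x_t-y\|^2+\sup_{y\in Y(x_s)}\|b_{l-s}(x_s)-b_{l-s}(y)\|^2 .$$
Average over $s$ with weights $\alpha_s$ and take expectations, using that $\xi_t$ has density $p_t$. The claim follows because a sum of suprema is at least the supremum of the sum. The function $\Phi$ is measurable, since on each cell it depends continuously on $b_l(x)$ and the numbers $p_s(x)$. ∎

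**Proof of Thm. IV.4.** Let $\mathcal X_0$ be the set of $x$ such that each of $x_0,\dots,x_{l-1}$ lies in the interior of a piece. It is open in $\mathbb R^n$, and $\mathcal X\setminus\mathcal X_0$ is compact and null. The *itinerary* of $x$ is the list of pieces containing $x_0,\dots,x_{l-1}$. On $\mathcal X_0$, the itinerary is locally constant, $b_l$ is $C^1$, and the matrices $G_m\succeq I$, $1\le m\le l$, are bounded.

*Step 1: localization.* Let $\pi=\sum_sp_s(\alpha_s+\beta_s)$ and $w=\det W_\alpha^{1/(n+2)}$. Then $\Delta(x,y)\ge\pi(x)\|x-y\|^2$ and $W_\alpha\succeq\pi I$. Also, $w$ is at most a constant times $\pi^{n/(n+2)}$, so it is integrable and vanishes where $\pi$ does.

Fix $\eta\in(0,1)$. By Lusin's theorem, there is a compact set $K\subset\mathcal X_0\cap\{\pi>0\}$ on which all $p_s$ are continuous, with $\int_Kw\ge\int_{\mathcal X}w-\eta$. Uniformly over distinct $x,y\in K$,
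$$\frac{\Delta(x,y)}{(x-y)^{\mathrm T}W_\alpha(x)(x-y)}\to1\qquad\text{as }\|x-y\|\to0 .$$
Cut $K$ along a fine grid and remove thin open neighborhoods of the grid hyperplanes. This leaves finitely many disjoint nonempty compact sets $K_i$. Let $M_i$ be $(1-\eta)$ times the value of $W_\alpha$ at a point of $K_i$. If the grid is fine enough and the neighborhoods are thin enough, uniform continuity gives
$$\Delta(x,y)\ge(x-y)^{\mathrm T}M_i(x-y)\qquad(x,y\in K_i),$$
$$A:=\sum_i\det M_i^{\frac1{n+2}}\operatorname{vol}K_i\ge(1-\eta)\int_{\mathcal X}w-2\eta .$$
Let $\delta>0$ be a lower bound on the distances between distinct $K_i$.

*Step 2: the lower bound.* We may assume $\underline C_l<\infty$. Take a sequence of abstractions of size at most $e^R$, with $R\to\infty$ and $e^{2R/n}\mathbb E\,d(\xi_0)\to\underline C_l$. By Lemma VII.4, $\int\Phi\to0$.

Discard the cells that meet two of the $K_i$. A point of $\bigcup_iK_i$ in a discarded cell has $\Phi\ge\delta^2\min_K\pi>0$, so these points have total volume $o(1)$.

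Each remaining cell $Y$ meets at most one $K_i$. Put $a_Y=\det M_i^{1/(n+2)}\operatorname{vol}(Y\cap K_i)$, or $a_Y=0$ if it meets none. Then $\sum_Ya_Y=A-o(1)$. Lemma VII.3, applied to the sets $Y\cap K_i$, and Jensen's inequality give
$$l\,\mathbb E\,d(\xi_0)\ge\kappa_n\sum_Ya_Y^{1+2/n}\ge\kappa_ne^{-2R/n}(A-o(1))^{1+2/n}.$$
Letting $R\to\infty$ and then $\eta\to0$ proves the first inequality of (4).

*Step 3: a family of abstractions.* Cover $\mathcal X$ by finitely many half-open cubes of a grid. Let $Q(x)\succ0$ be constant on each cube. For $\varepsilon>0$, tile each cube by its intersections with the parallelepipeds
$$\varepsilon Q^{-1/2}(j+[0,1)^n),\qquad j\in\mathbb Z^n.$$
Put two points of $\mathcal X$ in the same cell if they have the same tile and the same itinerary, and take the tight abstraction. The difference $u$ of two points in one cell satisfies $u^{\mathrm T}Qu\le n\varepsilon^2$.

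To count the cells, let $Z$ be the union of $\mathcal X\setminus\mathcal X_0$ and the faces of the cubes. It is compact and null, so the volume of its $O(\varepsilon)$-neighborhood tends to zero. Hence only $o(\varepsilon^{-n})$ parallelepipeds meet $Z$, and each yields a bounded number of cells. Any other parallelepiped that yields a cell is, by connectedness, contained in its cube and in $\mathcal X_0$, and has a single itinerary. Therefore
$$|\mathcal Y|\le\varepsilon^{-n}\Big(\int_{\mathcal X}\sqrt{\det Q}+o(1)\Big).\tag{6}$$

*Step 4: their distortion.* Take a path $Y(x)=\omega_0\to\dots\to\omega_{l-1}$ and points $y_t\in\omega_t$. Each transition shifts the itinerary by one letter. So $\omega_t$ lies in the same piece as $x_t$, for every $t<l$.

By tightness, for $t\le l-2$ there is $z_t\in\omega_t$ with $f(z_t)\in\omega_{t+1}$. Put $a_0=x$ and $a_{t+1}=f(z_t)$, so that $a_t\in\omega_t$. Put also $u_t=z_t-a_t$, $u_{l-1}=0$ and $u_t'=y_t-a_t$. If $x_t\in P_i$, then
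$$a_{t+1}-x_{t+1}=f_i(a_t+u_t)-f_i(x_t).$$
The $f_i$ are Lipschitz on $\mathcal X$, and $u_t,u_t'=O(\varepsilon)$. By induction, $\|y_t-x_t\|=O(\varepsilon)$, uniformly in $x$ and in the path. In particular, $d/\varepsilon^2$ is uniformly bounded.

For a.e. $x$, none of $x_0,\dots,x_{l-1}$ lies in $Z$. Fix such an $x$. For small $\varepsilon$, every $\omega_s$ lies in the same cube as $x_s$. Linearizing the recursion gives, uniformly over paths,
$$y-b_l(x)=\sum_se^{(s)}+o(\varepsilon),\qquad e^{(s)}=\big(0,\dots,0,\,u_s',\,Df(x_s)u_s,\dots,Df^{l-1-s}(x_s)u_s\big),$$
where $u_s'$ is in position $s$. Moreover,
$$\|e^{(s)}\|^2=\|u_s'\|^2+u_s^{\mathrm T}(G_{l-s}(x_s)-I)u_s\le n\varepsilon^2\sigma_s(x_s),$$
with $\sigma_s=\lambda_{\max}(Q^{-1})+\lambda_{\max}(Q^{-1}(G_{l-s}-I))$. By Cauchy–Schwarz, $\|\sum_se^{(s)}\|^2\le\sum_s\|e^{(s)}\|^2/\theta_s$. The reverse Fatou lemma now yields
$$\limsup_{\varepsilon\to0}\frac{l\,\mathbb E\,d(\xi_0)}{\varepsilon^2}\le n\int_{\mathcal X}\sum_s\frac{p_s\sigma_s}{\theta_s}.$$

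Since $G_1=I$, the integrand equals $\sum_T\lambda_{\max}(Q^{-1}T)$, where $T$ ranges over the $l$ matrices
$$\Big(\sum_s\frac{p_s}{\theta_s}\Big)I\qquad\text{and}\qquad\frac{p_s}{\theta_s}(G_{l-s}-I),\quad0\le s\le l-2 .$$
These are positive semidefinite and sum to $W^\theta$. So each term is at most $\lambda_{\max}(Q^{-1}W^\theta)$, and their sum is at most $\operatorname{tr}(Q^{-1}W^\theta)$. Hence the integrand is at most $\min\{n,l\}\,\lambda_{\max}(Q^{-1}W^\theta)$.

Given $\eta>0$, choose $\varepsilon$ by $e^R=\varepsilon^{-n}(\int_{\mathcal X}\sqrt{\det Q}+\eta)$. By (6), the abstraction has at most $e^R$ cells for large $R$. Letting $R\to\infty$ and then $\eta\to0$, we obtain
$$l\,\overline C_l\le n\min\{n,l\}\Big(\int_{\mathcal X}\sqrt{\det Q}\Big)^{2/n}\int_{\mathcal X}\lambda_{\max}(Q^{-1}W^\theta).\tag{7}$$

*Step 5: the choice of $Q$.* Inequality (7) extends to every measurable $Q$ with $\eta I\preceq Q\preceq\eta^{-1}I$, where $\eta\in(0,1)$. Indeed, extend $Q$ by $I$ outside $\mathcal X$ and average it over finer and finer dyadic cubes. The averages obey the same bounds and converge a.e. Since $W^\theta$ is integrable, dominated convergence applies.

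Now let $\bar w=(\det W^\theta)^{1/(n+2)}$ and $Q_*=W^\theta/\bar w$, with $Q_*=0$ where $W^\theta=0$. Then $\sqrt{\det Q_*}=\bar w$. Define $Q_\eta$ by clipping the eigenvalues of $Q_*$ to $[\eta,1/\eta]$. It satisfies
$$\lambda_{\max}(Q_\eta^{-1}W^\theta)\le\bar w+\eta\|W^\theta\|,\qquad\sqrt{\det Q_\eta}\to\bar w\quad(\eta\to0).$$
Where $W^\theta\ne0$, its condition number is uniformly bounded. So $\sqrt{\det Q_\eta}$ is dominated by a constant times $1+\bar w$. Inserting $Q_\eta$ in (7) and letting $\eta\to0$ gives the last inequality of (4).

Finally, uniform weights give $W_\alpha\succeq W/l$ and $W^\theta=lW$. This proves (5), and Lemma VII.2 bounds the ratio. ∎

**Proof of Cor. IV.5.** The lower bound is Remark 1. By the chain rule, $\|Df^{t+s}(x)u\|\ge\gamma^s\|Df^t(x)u\|$ a.e., so $G_{l-s}\preceq\gamma^{-2s}G_l$. With $\theta_s$ proportional to $\gamma^{-s}$, we get
$$W^\theta\preceq K\Big(\sum_s\gamma^{-s}\Big)^2p_0G_l .$$
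Now apply (4) and Remark 1. ∎

**Proof of Thm. IV.6.** Since $D_\infty(\rho)\le D_{cov}(\rho l,l)\le D_{abs}(\rho l,l)$, the limit statement reduces to $\limsup_lD_{abs}(\rho l,l)\le D_\infty(\rho)$. Let $L=\operatorname{diam}\mathcal X$. Fix an integer $j\ge2$, and put $\eta=1/j$.

*Step 1: a long block code with spare rate.* Choose a horizon $m_0$ and a partition $\mathcal P_0$ with at most $e^{\rho m_0}$ cells and cover distortion at most $D_\infty(\rho)+\eta$. Choose a multiple $m$ of $jm_0$ so large that $\log(1+m)<\eta\rho m$. Let $\mathcal P$ be the common refinement of the partitions $f^{-im_0}\mathcal P_0$, $0\le i<(1-\eta)m/m_0$. Then $|\mathcal P|\le e^{(1-\eta)\rho m}$.

Write $P(x)$ for the $\mathcal P$-cell of $x$, and set $\phi(x)=\sup_{y\in P(x)}\|b_m(x)-b_m(y)\|^2$. Using invariance on each coded block, and bounding each of the last $\eta m$ steps by $L^2$, we get
$$\frac1m\int\phi\,d\mu\le D_\infty(\rho)+\eta+\eta L^2=:D'.$$

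*Step 2: block starts.* Apply Thm. II.2 with $H=jm$. The sets
$$E_a=\bigcup_{i=1}^{j-1}f^{-(im+a)}B,\qquad0\le a<m,$$
are disjoint. Hence one of them, say $E$, satisfies $\int_E\phi\,d\mu\le D'$. Also, $(1-\eta)^2\le m\,\mu(E)\le1$. If $x\in E$ and $0<t<m$, then $f^t(x)$ lies in a tower level of a different residue modulo $m$. So the visits of any orbit to $E$ are at least $m$ steps apart.

*Step 3: the abstraction.* Let $U(x)=P(x)$ for $x\in E$, and let $U(x)$ be a blank symbol otherwise. Let $V(x)$ be the cell of $x$ in a partition $\mathcal V$ into sets of diameter at most $\eta$. Take the tight abstraction whose cells are the nonempty level sets of the pair of words
$$\big(U(x_0),\dots,U(x_{l-1})\big),\qquad\big(V(x_0),\dots,V(x_{m-1})\big).$$
Among any $m$ consecutive $U$-letters, at most one is not blank. Hence
$$\log|\mathcal Y|\le\lceil l/m\rceil\log(1+m|\mathcal P|)+m\log|\mathcal V| .$$
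Since $\log(1+m|\mathcal P|)<\rho m$, this is at most $\rho l$ for all large $l$.

*Step 4: its distortion.* Take a path $(\omega_t)$ from $Y(x)$ and points $y_t\in\omega_t$. Each transition shifts both words by one letter. Therefore
$$U(y_t)=U(x_t)\quad(t<l),\qquad V(y_{t+i})=V(f^i(y_t))\quad(i<m,\ t+i<l).$$
Suppose that $x_t\in E$ and $t\le l-m$. Then $y_t\in P(x_t)$, and $\|y_{t+i}-f^i(y_t)\|\le\eta$ for $i<m$. All distances are at most $L$, so
$$\sum_{i<m}\|y_{t+i}-x_{t+i}\|^2\le\phi(x_t)+2m\eta L .$$
These blocks of times are disjoint, and every other time contributes at most $L^2$. The resulting bound does not depend on the path. By invariance, with $\chi=(l-m+1)/l$,
$$\mathbb E\,d(\xi_0)\le\chi\int_E(\phi+2m\eta L)\,d\mu+L^2\big(1-\chi\,m\,\mu(E)\big).$$
Thus $\limsup_lD_{abs}(\rho l,l)\le D'+2\eta L+2\eta L^2$. Letting $j\to\infty$ proves the limit statement.

*Step 5: the entropy threshold.* Let $\rho<h_{KS}$, and now choose $\mathcal V$ with entropy rate $h_{\mathcal V}>\rho$. Given $\eta>0$, choose compact subsets of its cells with total measure at least $1-\eta$. They are pairwise at distance at least $2\delta$, for some $\delta>0$.

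Consider any horizon $m$ and any partition with at most $e^{\rho m}$ cells and cover distortion $D$. Fix a point in each cell, and let $z$ be the one in the cell of $\xi_0$. Estimate $V(\xi_t)$ by the cell whose compact subset is nearest to $f^t(z)$. This is correct whenever $\xi_t$ lies in one of the compact sets and $\|\xi_t-f^t(z)\|<\delta$. So the error probability, averaged over $t<m$, satisfies $\bar e\le\eta+D/\delta^2$. Fano's inequality and concavity give
$$h_{\mathcal V}\le\tfrac1mH\big(V(\xi_0),\dots,V(\xi_{m-1})\big)\le\rho+H_2(\bar e)+\bar e\log|\mathcal V| .$$
Hence $\bar e\ge e_0$, where $e_0>0$ depends only on $\mathcal V$ and $\rho$. Taking $\eta=e_0/2$ gives $D_\infty(\rho)\ge\delta^2e_0/2>0$.

Finally, let $\mu$ be ergodic and $h_{KS}<\rho'<\rho$. Let the cells of $\mathcal V$ have diameter at most $\eta$. By the Shannon–McMillan–Breiman theorem, at most $e^{\rho'm}$ of the $\mathcal V$-words of length $m$ carry probability $1-o(1)$. Give each such word its own cell, and merge the others into one. For large $m$, this partition has at most $e^{\rho m}$ cells and cover distortion at most $\eta^2+o(1)$. Hence $D_\infty(\rho)=0$. ∎
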